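\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\def\Pb{{\mathbb{P}}}
\def\xx{{\boldsymbol{x}}}
\def\yy{{\boldsymbol{y}}}
\def\zz{{\boldsymbol{z}}}
\def\vv{{\boldsymbol{v}}}
\def\ww{{\boldsymbol{w}}}
\def\ee{{\boldsymbol{e}}}
\def\cc{{\boldsymbol{c}}}
\def\pp{{\boldsymbol{p}}}
\def\qq{{\boldsymbol{q}}}
\def\ff{{\boldsymbol{f}}}
\def\mmu{{\boldsymbol{\mu}}}
\def\AA{{\boldsymbol{A}}}
\def\DD{{\boldsymbol{D}}}
\def\HH{{\boldsymbol{H}}}
\def\II{{\boldsymbol{I}}}
\def\Sm{{\boldsymbol{S}}}
\def\argmax{\mathop{\rm arg\,max}}

\newtheorem{thma}{Theorem}
\newtheorem{corr}[thma]{Corollary}
\newtheorem{lem}[thma]{Lemma}

\begin{document}

\title{The Reliability Function and the Minimal Information Rate of Compressive Shift Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

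\begin{abstract}
Two sensors record noisy versions of a white Gaussian signal, related by one of $L$ shifts. One sensor sends $b$ bits, and the other must find the shift. We determine the best exponent of the error probability over all encoders and decoders, at every signal-to-noise ratio and every rate $(\log_2L)/b$. For fixed $L$ and correlation $\rho$, the exponent is $\frac{L}{L-1}\frac{\rho^2}{2(1-\rho^2)}$. It exceeds the best previous exponent, $\frac{\rho^2}{2-\rho^2}$, by a factor that grows without bound as the noise decreases. We also determine, up to an additive constant, the number of bits needed for a given error probability. Both limits are attained by a correlation test on a small number of Fourier coefficients.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} sensing systems compare two recordings only to learn how far one is shifted from the other. A pair of hydrophones finds the bearing of a ship in this way, and two radio receivers use the same comparison to synchronize their clocks. The classical estimate is the peak of the cross-correlation \cite{KC}. To compute it, one recording must be brought to the other, which is costly when the sensors share only a weak link.

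Ohlsson, Eldar, Yang and Sastry \cite{OEYS} observed that the signals need not be reconstructed, and asked for the minimal information rate at which the shift can be found. Their method, \emph{compressive shift retrieval} (CSR), correlates a few Fourier coefficients of each signal. Without noise, one coefficient is enough. With noise, they gave sufficient conditions for a correct estimate, but no limit on what other methods might achieve.

We measure information in bits and ask: \emph{How reliably can one of $L$ shifts be retrieved from $b$ bits about one of the signals, when any encoder and any decoder may be used?}

Our main result is the exact exponent of the smallest error probability, for every noise level and every rate $R=(\log_2L)/b$. In channel coding this exponent is called the \emph{reliability function}, and the classical bounds on it usually leave a gap at low positive rates \cite{SGB}. For shift retrieval we obtain matching bounds at all rates. Our second result gives the number of bits needed for a fixed error probability, up to a constant that does not depend on $L$.

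The partial Fourier matrix and the correlation test of CSR turn out to attain both limits. What must be added is a suitable quantizer. At low rates, it has to suppress the sidelobes of the correlation as well as produce a high peak.

\subsection{Prior Work}

The closest work is that of Weiss, Kochman and Wornell \cite{WKW}, who formulated the Gaussian problem with a $b$-bit message. In their \emph{extremum encoding}, the message is the position of the largest of $2^b$ samples. For fixed $L$, they showed that this scheme has exponent exactly $\rho^2/(2-\rho^2)$, where $\rho$ is the correlation of the aligned signals. For growing $L$, their bound gives the exponent $\rho^2/(2-\rho^2)-R$. The scheme has been extended to complex baseband signals \cite{WKW2} and to detection \cite{WL}. The lower bound on the error in \cite{WKW} concerns that scheme only. We know of no better exponent, and of no earlier determination of the optimum.

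Sending the index of a large sample, or of a well correlated random codeword, is an idea from distributed estimation and testing of correlations \cite{HS,KW,ST}. Our encoders build on it. The leading constant $1/\rho^2$ in our bit count is to be expected from the strong data processing inequality \cite{EC}. Hypercontractivity gives converses for correlation testing in \cite{ST}, and we use Borell's noise stability theorem \cite{B85} in a similar role at high rates.

The low and intermediate rates need two further steps. The first is an encoder that rejects codewords with large sidelobes, in the spirit of Gallager's expurgation \cite{G}. The second is a converse that extracts an energy-limited channel code from an arbitrary shift retrieval scheme. It combines Gaussian isoperimetry with the averaging idea behind the Elias bound. The bounds that we then apply to the extracted code are classical \cite{SGB,W}, and we include their short proofs.

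\subsection{Notation and Assumptions}

Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $a_+=\max(a,0)$. We write $\gamma$ for the standard Gaussian measure and $Q$ for the upper tail of a standard normal variable. Shifts act by $(\DD^s\xx)_i=x_{i-s}$.

Fix $0<\rho<1$ and put $\sigma=\sqrt{1-\rho^2}$. Let $\xx$ and $\ee$ be independent signals with independent standard normal samples. Let $l$ be independent of both and uniform on $\{0,\dots,L-1\}$, where $L\ge2$. The first sensor observes $\xx$ and the second observes
\begin{equation}\label{eq:model}
\yy=\DD^l(\rho\xx+\sigma\ee).
\end{equation}
After scaling, this includes the case in which both sensors see a common white Gaussian signal in independent white Gaussian noise. We treat two versions together:
\begin{itemize}
\item In the \emph{cyclic model}, as in \cite{OEYS}, indices are taken modulo the signal length $n$, and $L\le n$.
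\item In the \emph{linear model}, as in \cite{WKW}, indices range over $\Z$, and each sensor may use a finite window of any length.
\end{itemize}

A \emph{$b$-bit scheme} consists of a measurable encoder $f(\xx)\in\{1,\dots,2^b\}$ and a measurable decoder $\hat l=g(f(\xx),\yy)$. Let $P^*(b,L)$ be the infimum of $\Pb(\hat l\ne l)$ over such schemes. In the cyclic model it also depends on $n$. Shared randomness does not lower $P^*$, since it can be fixed at a value that does at least as well as the average. We abbreviate
\begin{equation}\label{eq:abbr}
M=2^b,\qquad T=\sqrt{2\ln M},\qquad t=Q^{-1}(1/M),\qquad u=Q^{-1}(1/L).
\end{equation}
Constants in $O(\cdot)$ may depend on $\rho$.

\subsection{Organization}

Section \ref{sec:limits} states the two limits, and Section \ref{sec:fourier} describes the schemes that attain them. Section \ref{sec:general} treats colored and non-Gaussian signals, and Section \ref{sec:con} concludes. The proofs are collected in the appendices.

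\section{Rate-Limited Compressive Shift Retrieval}\label{sec:limits}

The optimal exponent changes form at the two rates
\begin{equation*}
R_1=\frac{\rho^4}{(2-\rho^2)^2},\qquad R_2=\frac{\rho^2}{(2-\rho^2)^2},
\end{equation*}
which satisfy $0<R_1<R_2<\rho^2$.

\begin{thma}[\bf Reliability Function of Shift Retrieval]\label{thm:main}
Let $b\to\infty$, and in the cyclic model assume that $n/b\to\infty$.
\begin{itemize}
\item[1)] If $L$ is fixed, then
\begin{equation}\label{eq:fixedL}
-\frac1b\log_2P^*(b,L)\longrightarrow\frac{L}{L-1}\cdot\frac{\rho^2}{2(1-\rho^2)}.
\end{equation}
\item[2)] If $L\to\infty$ and $(\log_2L)/b\to R\in[0,\infty)$, then
\begin{equation}\label{eq:E}
-\frac1b\log_2P^*(b,L)\longrightarrow E(R)=
\begin{cases}
\dfrac{\rho^2(1-\sqrt R)^2}{2(1-\rho^2)}, & 0\le R\le R_1,\\[3mm]
\dfrac{\rho^2}{2-\rho^2}-R, & R_1\le R\le R_2,\\[3mm]
\dfrac{(\rho-\sqrt R)_+^2}{1-\rho^2}, & R\ge R_2.
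\end{cases}
\end{equation}
\end{itemize}
\end{thma}

The condition on $n$ holds automatically when $R>0$. In particular, the theorem covers retrieval among all $L=n$ cyclic shifts.

The middle branch of \eqref{eq:E} is the guarantee of extremum encoding in \cite{WKW}. That guarantee is therefore optimal on $[R_1,R_2]$, and is strictly improved at every other rate below $\rho^2$. The improvement is large at high SNR, because $\rho^2/(2-\rho^2)$ never exceeds one. For example, take $\rho^2/\sigma^2=100$, the value simulated in \cite{WKW}. For fixed $L$, extremum encoding has exponent $0.98$, while the optimum exceeds $50$. At $R=1/4$, the earlier guarantee is $0.73$ and the optimum is $12.5$.

The converse has a geometric explanation. Once the message is fixed, each shift is decoded reliably from a set of signals of Gaussian measure at least about $1/M$. Enlarge each of these $L$ sets by a radius $(1-\alpha)T$, where $0\le\alpha\le\sqrt R<1$. By isoperimetry, each then has measure at least about $M^{-\alpha^2}$, so some point lies in about $M^{R-\alpha^2}$ of them. Near that point we find a reliable code for the Gaussian channel with small energy. The limits on such codes give \eqref{eq:E} when $\alpha$ is chosen well.

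Theorem \ref{thm:main} shows that the exponent is positive exactly when $R<\rho^2$. The next theorem locates this threshold much more precisely.

\begin{thma}[\bf Minimal Number of Bits]\label{thm:bits}
Fix $0<\epsilon<1$. In both models, the smallest $b$ for which $P^*(b,L)\le\epsilon$ is
\begin{equation}\label{eq:bits}
\frac{1}{\rho^2\ln2}\left(\ln L+\sigma Q^{-1}(\epsilon)\sqrt{2\ln L}-\frac{\sigma^2}{2}\ln\ln L\right)+O(1)
\end{equation}
as $L\to\infty$. The bound on the $O(1)$ term depends only on $\rho$ and $\epsilon$.
\end{thma}

The lower bounds in both theorems let the decoder see all of $\yy$. They therefore also apply when $\yy$ is compressed. Both theorems hold unchanged for circular complex signals. The lower bounds are proved in a form that includes this case, and the upper bounds follow by using only the real parts.

\section{Optimal Shift Retrieval using Fourier Coefficients}\label{sec:fourier}

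Choose distinct integer frequencies $0<k_1,\dots,k_m<n/2$. Let $\AA$ be the matrix with the $2m$ orthonormal rows
\begin{equation*}
\sqrt{\tfrac2n}\Big(\cos\tfrac{2\pi k_pi}{n}\Big)_{i=0}^{n-1},\qquad
\sqrt{\tfrac2n}\Big(\sin\tfrac{2\pi k_pi}{n}\Big)_{i=0}^{n-1},\qquad p=1,\dots,m.
\end{equation*}
In the linear model, $n$ is a design parameter and the rows are padded with zeros. For $|r|<L$ and $0\le s<L$, define
\begin{equation*}
\vv_r=\frac{\AA\DD^{-r}\xx}{\sqrt{2m}},\qquad \zz_s=\frac{\AA\DD^{-s}\yy}{\sqrt{2m}}.
\end{equation*}
The sensors share templates $\cc_1,\dots,\cc_M\in\R^{2m}$. The message is the index $j$ of a template, and the decoder returns
\begin{equation}\label{eq:test}
\hat l=\argmax_{0\le s<L}\ \langle\cc_j,\zz_s\rangle.
\end{equation}

A cyclic shift only rotates each Fourier coefficient. In the cyclic model, all $\vv_r$ and $\zz_s$ can therefore be computed from $\AA\xx$ and $\AA\yy$. The rule \eqref{eq:test} is then the test of \cite{OEYS}, with $\cc_j$ in place of $\AA\xx$.

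We use two encoders. The \emph{peak encoder} sends
\begin{equation}\label{eq:peak}
j=\argmax_{1\le i\le M}\ \langle\cc_i,\vv_0\rangle.
\end{equation}
For the second, put $\beta=1/(L-1)$ and $R=0$ if $L$ is fixed, and put $\beta=0$ if $L\to\infty$. Given a small $\eta>0$, the \emph{sidelobe encoder} sends the first $j$ such that
\begin{equation}\label{eq:side}
\langle\cc_j,\vv_0\rangle\ge(1-\eta)T
\quad\text{and}\quad
\langle\cc_j,\vv_r\rangle\le(\sqrt R-\beta+2\eta)T\ \text{ for all }0<|r|<L.
\end{equation}
It sends $1$ if there is no such $j$.

\begin{thma}[\bf Optimal Recovery from Fourier Data]\label{thm:fourier}
The frequencies and templates can be chosen so that the test \eqref{eq:test} performs as follows.
\begin{itemize}
\item[1)] In the setting of Theorem \ref{thm:main}, let $m/b\to\infty$ and $m/n\to0$. If $\eta\to0$ slowly enough, the sidelobe encoder attains the exponents \eqref{eq:fixedL} and \eqref{eq:E}. In the cyclic model, this remains true when $\AA\yy$ is quantized to $O(m\log(m/b))$ bits.
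\item[2)] Let $L\to\infty$, $n\ge L$, $m=\lceil\ln^4L\rceil$ and $u\le t\le2u/\rho$. The peak encoder has error probability at most $Q\big((\rho t-u)/\sigma\big)+O(1/u)$.
\end{itemize}
\end{thma}

To see why the second condition in \eqref{eq:side} helps, note that the score of a wrong shift is $\rho\langle\cc_j,\vv_r\rangle$ plus noise. If this sidelobe is ignored, it acts as further noise. The difference of two scores then has variance $\rho^2+2\sigma^2=2-\rho^2$, which is the denominator in the exponent of extremum encoding. But the encoder can see the sidelobes. Their maximum is typically at most about $\sqrt R\,T$, so rejecting larger values costs almost nothing. For fixed $L$, we also place the frequencies so that the shifted templates form a nearly regular simplex. This gives the factor $L/(L-1)$.

For fixed $L$, any window length that grows faster than $b$ suffices, compared with $2^b$ samples in \cite{WKW}. The encoder does search through $2^b$ templates. This number is polynomial in $L$ when $R>0$.

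\section{Colored and Non-Gaussian Compressive Shift Retrieval}\label{sec:general}

In practice the coherence of the two signals varies with frequency \cite{KC}. Let $\chi:[0,\frac12]\to[0,1)$ be continuous, and let $\HH$ be the symmetric circulant matrix with eigenvalue $\chi(k/n)$ at the frequencies $\pm k$. After each sensor whitens its signal, the cyclic model becomes
\begin{equation}\label{eq:color}
\yy=\DD^l\big(\HH\xx+(\II-\HH^2)^{1/2}\ee\big).
\end{equation}
A narrow band separates neighboring shifts poorly, so here we count only large errors, as in \cite{I}. Their exponent depends only on the peak of the coherence.

\begin{corr}[\bf Colored Signals]\label{cor:color}
In \eqref{eq:color}, let $\rho=\max\chi>0$. Declare an error when the cyclic distance between $\hat l$ and $l$ exceeds an integer $W$, where $W\to\infty$ and $\ln W=o(\ln L)$. Under the assumptions of part 2) of Theorem \ref{thm:main}, the optimal error exponent is $E(R)$.
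\end{corr}

Among memoryless signals with a given correlation, Gaussian signals are the least favorable.

\begin{corr}[\bf Non-Gaussian Signals]\label{cor:nongauss}
In the linear model, replace the pairs $(x_i,\rho x_i+\sigma e_i)$ by any independent, identically distributed pairs with zero means, unit variances and correlation $\rho$. With sufficiently long windows, the exponents of Theorem \ref{thm:main} and the bit count of Theorem \ref{thm:bits} remain achievable.
\end{corr}

\section{Conclusion}\label{sec:con}

Retrieving one of $L$ shifts between white Gaussian signals takes about $(\log_2L)/\rho^2$ bits. We have found this number up to an additive constant, and the exact exponent at which further bits reduce the error. A correlation test on Fourier coefficients attains both limits. We have not determined the optimum when both signals are reduced to messages of comparable length, or when the sensors interact.

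\appendices

\section{Proofs: Rate-Limited Compressive Shift Retrieval}\label{app:A}

The lower bounds use only the following structure:
\begin{equation}\label{eq:general}
\yy=\Sm_l(\rho\xx+\sigma\ee),\qquad \Sm_s\Sm_s^{\mathsf T}=\II\ \text{ for every }s,
\end{equation}
where $\xx$ and $\ee$ are independent standard Gaussian vectors of any finite dimension. In the cyclic model, $\Sm_s=\DD^s$. In the linear model, $\xx$ and $\ee$ contain all samples that can affect either window, and $\Sm_s$ selects a shifted window.

Substituting in the integral that defines $Q$ gives
\begin{equation}\label{eq:Q}
Q(a+h)\le Q(a)\,e^{-ah-h^2/2}\qquad(a\in\R,\ h\ge0).
\end{equation}
We also use the standard estimate $Q\big((a+o(1))T\big)=M^{-a_+^2+o(1)}$ and two published theorems.

\emph{Gaussian isoperimetry} \cite{B75}. If $\gamma(F)\ge Q(a)$ and $\Delta\ge0$, the set of points within distance $\Delta$ of $F$ has measure at least $Q(a-\Delta)$.

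\emph{Gaussian noise stability} \cite{B85,MN}. If $\gamma(F)=p$ and $\gamma(F')=q$, then
\begin{equation*}
\Pb(\xx\in F,\ \rho\xx+\sigma\ee\in F')\le\Psi(p,q)\triangleq\Pb\big(G>Q^{-1}(p),\ \rho G+\sigma G'>Q^{-1}(q)\big),
\end{equation*}
where $G$ and $G'$ are independent standard normal variables.

The lower bounds follow from three lemmas.

\begin{lem}[\bf Half-Space Bound]\label{lem:half}
With $t$ and $u$ as in \eqref{eq:abbr},
\begin{equation*}
P^*(b,L)\ge\E\Big[Q\Big(\frac{\rho G-u}{\sigma}\Big)\,\Big|\,G>t\Big].
\end{equation*}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:half}]
The derivative $\partial\Psi/\partial p=Q\big((Q^{-1}(q)-\rho Q^{-1}(p))/\sigma\big)$ decreases in $p$. Since $\Psi$ is symmetric, it is concave in each variable separately.

For a given scheme, let $p_j=\Pb(f(\xx)=j)$ and $q_{js}=\gamma\{\yy:g(j,\yy)=s\}$. Then $\sum_jp_j=1$ and $\sum_sq_{js}=1$. Taking preimages under $\Sm_s$ preserves Gaussian measure. Noise stability and two uses of Jensen's inequality give
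\begin{equation*}
\Pb(\hat l=l)\le\sum_j\frac1L\sum_s\Psi(p_j,q_{js})\le\sum_j\Psi(p_j,1/L)\le M\,\Psi(1/M,1/L).
\end{equation*}
The right side equals $\Pb(\rho G+\sigma G'>u\mid G>t)$. Taking complements proves the lemma.
\end{proof}

A \emph{$(K,\Gamma,\epsilon)$-code} consists of vectors $\mmu_1,\dots,\mmu_K$ of norm at most $\Gamma$, in any finite dimension, and a decoder. For every $i$, the decoder must recover $i$ from $\mmu_i$ plus standard Gaussian noise with error probability at most $\epsilon$.

\begin{lem}[\bf From Shift Retrieval to a Channel Code]\label{lem:extract}
Suppose that a $b$-bit scheme for \eqref{eq:general} has error probability $P$. Put $t_0=Q^{-1}(1/(4M))$.
\begin{itemize}
\item[1)] For every integer $2\le K<L/2$, there is a $(K,\Gamma,8P)$-code with $\Gamma=\frac\rho\sigma\big(t_0-Q^{-1}(2K/L)\big)_+$.
\item[2)] There is an $(L,\Gamma,4LP)$-code with $\Gamma=\frac\rho\sigma\big(t_0+Q^{-1}(1/(2L))\big)$.
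\end{itemize}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:extract}]
The messages of probability at least $1/(2M)$ have total probability at least $1/2$. One of them, say $j$, therefore has conditional error probability at most $2P$. Given $f(\xx)=j$, the shift is still uniform and $\ee$ is still standard Gaussian and independent of $\xx$. Define the continuous functions
\begin{equation*}
\epsilon_s(\pp)=\Pb\big(g(j,\rho\pp+\sigma\ee')\ne s\big),
\end{equation*}
where $\ee'$ is standard Gaussian of the same dimension as $\yy$. The numbers $\bar\epsilon_s=\E[\epsilon_s(\Sm_s\xx)\mid f(\xx)=j]$ have average at most $2P$.

For 1), at least $L/2$ shifts satisfy $\bar\epsilon_s\le4P$. For each of them, let $F_s$ be the closed set $\{\pp:\epsilon_s(\pp)\le8P\}$. By Markov's inequality,
\begin{equation}\label{eq:Fs}
\gamma(F_s)=\Pb(\Sm_s\xx\in F_s)\ge\tfrac12\Pb(f(\xx)=j)\ge\frac1{4M}=Q(t_0).
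\end{equation}
Let $\Delta=\sigma\Gamma/\rho$. By isoperimetry, the closed $\Delta$-neighborhood of each $F_s$ has measure at least $2K/L$. These measures sum to at least $K$, so some point $\pp_*$ lies in at least $K$ of the neighborhoods.

For $K$ such shifts, choose $\pp_s\in F_s$ with $\|\pp_s-\pp_*\|\le\Delta$, and put $\mmu_s=\rho(\pp_s-\pp_*)/\sigma$. Then $\|\mmu_s\|\le\Gamma$. From the observation $\mmu_s+\ee'$ we can form
\begin{equation*}
\rho\pp_*+\sigma(\mmu_s+\ee')=\rho\pp_s+\sigma\ee'.
\end{equation*}
Applying $g(j,\cdot)$ recovers $s$ with error probability $\epsilon_s(\pp_s)\le8P$.

For 2), every shift satisfies $\bar\epsilon_s\le2LP$. Hence \eqref{eq:Fs} holds for all $s$ with $F_s=\{\pp:\epsilon_s(\pp)\le4LP\}$. With $\Delta=\sigma\Gamma/\rho$, each neighborhood now has measure at least $1-1/(2L)$. All $L$ of them have a common point, and the code is built as before.
\end{proof}

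The next lemma is the Gaussian form of the Plotkin bound and of the straight-line bound of \cite{SGB}; see also \cite{W}.

\begin{lem}[\bf Limits on Energy-Limited Codes]\label{lem:code}
Every $(K,\Gamma,\epsilon)$-code with $K\ge2$ satisfies
\begin{equation}\label{eq:plotkin}
\epsilon\ge Q\Big(\Gamma\sqrt{\tfrac{K}{2(K-1)}}\Big).
\end{equation}
For $0\le\theta\le1$ and every integer $2\le\Lambda<K$, it also satisfies
\begin{equation}\label{eq:line}
\epsilon\ge Q\Big(\sqrt\theta\,\Gamma-Q^{-1}(\Lambda/K)\Big)\;Q\Big(\Gamma\sqrt{\tfrac{(1-\theta)\Lambda}{2(\Lambda-1)}}\Big).
\end{equation}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:code}]
We have
\begin{equation*}
\sum_{i<i'}\|\mmu_i-\mmu_{i'}\|^2=K\sum_i\|\mmu_i\|^2-\Big\|\sum_i\mmu_i\Big\|^2\le K^2\Gamma^2.
\end{equation*}
Two codewords are therefore at a distance $d\le\Gamma\sqrt{2K/(K-1)}$. One of them has error probability at least $Q(d/2)$, which proves \eqref{eq:plotkin}.

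For \eqref{eq:line}, write the observation as $\sqrt\theta\,\yy_1+\sqrt{1-\theta}\,\yy_2$, where
\begin{equation*}
\yy_1=\sqrt\theta\,\mmu_i+\ee_1,\qquad \yy_2=\sqrt{1-\theta}\,\mmu_i+\ee_2,
\end{equation*}
and $\ee_1,\ee_2$ are independent standard Gaussian vectors. For fixed $\yy_1$, the decoder is a function of $\yy_2$. Call $i$ \emph{safe} for $\yy_1$ if its conditional error probability is less than the second factor in \eqref{eq:line}.

Applying \eqref{eq:plotkin} to any $\Lambda$ of the vectors $\sqrt{1-\theta}\,\mmu_i$ shows that fewer than $\Lambda$ indices are safe for each $\yy_1$. Hence, for some $i$, the set of $\yy_1$ for which $i$ is safe has $\gamma$-measure at most $\Lambda/K$. By the Neyman--Pearson lemma, this set has probability at most $Q\big(Q^{-1}(\Lambda/K)-\sqrt\theta\,\Gamma\big)$ when $i$ is sent. So $i$ is unsafe with probability at least the first factor in \eqref{eq:line}, and the bound follows.
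\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
The exponents are attained by part 1) of Theorem \ref{thm:fourier}, which is proved independently in Appendix \ref{app:B}. We show that no scheme does better. Note that $t$ and $t_0$ both equal $(1+o(1))T$.

\emph{Fixed $L$.} Part 2) of Lemma \ref{lem:extract} gives $\Gamma=(\rho/\sigma+o(1))T$. By \eqref{eq:plotkin} with $K=L$, the exponent is at most $\frac{L}{L-1}\frac{\rho^2}{2\sigma^2}$.

\emph{$L\to\infty$ and $R\le R_1$.} Take $K=\lceil\ln L\rceil$ in part 1) of Lemma \ref{lem:extract}. Then $Q^{-1}(2K/L)=(\sqrt R+o(1))T$, so $\Gamma/T\to\rho(1-\sqrt R)/\sigma$. Since $K\to\infty$, \eqref{eq:plotkin} bounds the exponent by $\rho^2(1-\sqrt R)^2/(2\sigma^2)$.

\emph{$R_1<R\le R_2$.} Take $K=\lfloor LM^{-R_1}\rfloor$ and $\Lambda=b$, and put $\lambda=\sqrt{R-R_1}$. Then $Q^{-1}(\Lambda/K)=(\lambda+o(1))T$ and
\begin{equation*}
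\frac{\Gamma}{T}\longrightarrow\Gamma_0\triangleq\frac{\rho(1-\sqrt{R_1})}{\sigma}=\frac{2\rho\sigma}{2-\rho^2}.
\end{equation*}
Since $R_2-R_1=\Gamma_0^2/4$, the number $\theta=4\lambda^2/\Gamma_0^2$ is at most one. With this $\theta$, \eqref{eq:line} bounds the exponent by
\begin{equation*}
(2\lambda-\lambda)^2+\frac{\Gamma_0^2-4\lambda^2}{2}=\frac{\Gamma_0^2}{2}+R_1-R=\frac{\rho^2}{2-\rho^2}-R.
\end{equation*}

\emph{$R>R_2$.} By \eqref{eq:Q}, $\Pb(G\le t+1\mid G>t)\ge1-e^{-t}$. Lemma \ref{lem:half} gives
\begin{equation*}
P^*(b,L)\ge(1-e^{-t})\,Q\Big(\frac{\rho(t+1)-u}{\sigma}\Big).
\end{equation*}
Since $u=(\sqrt R+o(1))T$, the exponent is at most $(\rho-\sqrt R)_+^2/\sigma^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:bits}]
By \eqref{eq:Q}, $\E[G-t\mid G>t]\le1/t$. The function $Q$ is Lipschitz, so Lemma \ref{lem:half} and part 2) of Theorem \ref{thm:fourier} give
\begin{equation}\label{eq:sharp}
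P^*(b,L)=Q\Big(\frac{\rho t-u}{\sigma}\Big)+O(1/u),
\end{equation}
uniformly for $u\le t\le2u/\rho$.

Put $t_*=(u+\sigma Q^{-1}(\epsilon))/\rho$ and $b_*=-\log_2Q(t_*)$. As a function of real $b$, the number $t$ has derivative $(\ln2+o(1))/t$. If $b=b_*+B$ with $B$ bounded, then $t$ lies in the above range for large $L$. The first term in \eqref{eq:sharp} then equals $\epsilon-(aB+o(1))/u$, where $a>0$ depends only on $\rho$ and $\epsilon$.

Thus $P^*<\epsilon$ if $B$ is large enough, and $P^*>\epsilon$ if $-B$ is large enough. Since $P^*$ is nonincreasing in $b$, the smallest admissible $b$ is $b_*+O(1)$. Finally, \eqref{eq:bits} follows from
\begin{equation*}
b_*\ln2=\tfrac12t_*^2+\ln t_*+O(1),\qquad
\tfrac12u^2=\ln L-\tfrac12\ln\ln L+O(1),\qquad u=\sqrt{2\ln L}+o(1).\qedhere
\end{equation*}
\end{proof}

\section{Proofs: Optimal Shift Retrieval using Fourier Coefficients}\label{app:B}

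Let $\kappa(r)=\operatorname{tr}(\AA\DD^r\AA^{\mathsf T})/(2m)$. Adding the cosine and sine contributions of each frequency gives
\begin{equation*}
\kappa(r)=\frac1m\sum_{p=1}^m\cos\frac{2\pi k_pr}{n}
\end{equation*}
in the cyclic model. In the linear model, this expression is multiplied by $(1-|r|/n)_+$.

\begin{lem}[\bf Choice of Frequencies]\label{lem:freq}
Let $m\to\infty$ and $m/n\to0$.
\begin{itemize}
\item[1)] The frequencies can be chosen so that $|\kappa(r)|\le4\sqrt{(\ln L)/m}$ for all $0<|r|<L$.
\item[2)] If $L$ is fixed, they can instead be chosen so that $\kappa(r)\to-1/(L-1)$ for all $0<|r|<L$.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:freq}]
For 1), it suffices to consider $0<r<\min(L,n)$. The sum of $\cos(2\pi kr/n)$ over all residues $k$ is zero. The sum over $0<k<n/2$ therefore has absolute value at most one, and the corresponding mean has absolute value at most $1/m$.

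Draw $m$ of these frequencies without replacement. By Hoeffding's inequality \cite{H}, the sample mean differs from the full mean by more than $h$ with probability at most $2e^{-mh^2/2}$. For $h=2\sqrt{(\ln L)/m}$, the union bound over $r$ is at most $2(L-1)/L^2<1$. Since $1/m\le h$, the claim follows.

For 2), split the frequencies into $L-1$ groups whose sizes differ by at most one. Place group $i$ within distance $O(m)$ of $n\min(i,L-i)/L$. Then $\kappa(r)$ tends to $\frac1{L-1}\sum_{i=1}^{L-1}\cos(2\pi ir/L)=-\frac1{L-1}$.
\end{proof}

Put $\ww_r=\AA\DD^{-r}\ee/\sqrt{2m}$, so that
\begin{equation}\label{eq:z}
\zz_{l+r}=\rho\vv_r+\sigma\ww_r.
\end{equation}
Each $\vv_r$ and $\ww_r$ has mean squared norm one. Both $\langle\vv_0,\vv_r\rangle$ and $\langle\ww_0,\ww_r\rangle$ have mean $\kappa(r)$, and every $\langle\vv_r,\ww_{r'}\rangle$ has mean zero. Call $(\xx,\ee)$ \emph{$\delta$-typical} if, for all $0<|r|<L$, every entry of the Gram matrix of $\vv_0,\vv_r,\ww_0,\ww_r$ is within $\delta$ of its mean.

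\begin{lem}[\bf Typical Signals]\label{lem:typ}
There is an absolute constant $a_0>0$ such that, for $0<\delta\le1$, the pair $(\xx,\ee)$ is $\delta$-typical except with probability at most $40Le^{-a_0m\delta^2}$.
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{lem:typ}]
There are at most $20L$ entries to check. Each is $1/(2m)$ times a quadratic form in a standard Gaussian vector. The matrix of the form has operator norm at most one and rank at most $2m$. By the Hanson--Wright inequality \cite{RV}, such a form deviates from its mean by more than $h$ with probability at most $2\exp(-a_0\min\{h^2/(2m),h\})$. Take $h=2m\delta$ and use the union bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:fourier}]
In both parts, draw the templates as independent standard Gaussian vectors, independently of $(\xx,\ee,l)$. It suffices to bound the error probability averaged over the templates.

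\medskip
\emph{Part 1).} We may assume that $R<\rho^2$, since otherwise the exponent is zero. Fix $0<\eta<1/3$. By Lemma \ref{lem:freq}, choose frequencies with $\kappa(r)=-\beta+o(1)$ uniformly in $0<|r|<L$.

Take $\delta=(b/m)^{1/4}\to0$. Then $m\delta^2/b\to\infty$, so atypical signals have probability smaller than every fixed power of $1/M$. Condition on $l$ and on a $\delta$-typical pair $(\xx,\ee)$. All $o(1)$ terms below are uniform in this conditioning and in $r$.

For one standard Gaussian template $\cc$, put
\begin{equation*}
\xi_r=\langle\cc,\vv_r\rangle/T,\qquad\zeta_r=\langle\cc,\ww_r\rangle/T.
\end{equation*}
The covariance of $T(\xi_0,\xi_r,\zeta_0,\zeta_r)$ is the Gram matrix in the definition of typicality. Let $\mathcal A$ be the event that $\cc$ satisfies \eqref{eq:side}.

We first bound $\Pb(\mathcal A)$ from below. Write $\xi_r=a_r\xi_0+\xi_r'$, where $a_r=\langle\vv_0,\vv_r\rangle/\|\vv_0\|^2=-\beta+o(1)$. The family $(\xi'_r)$ is independent of $\xi_0$, and each $T\xi_r'$ has variance at most $1+o(1)$. Hence
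\begin{equation*}
\Pb\big(\max_r\xi_r'>\sqrt R+\eta/2\big)\le2L\,M^{-(\sqrt R+\eta/2)^2+o(1)}\longrightarrow0.
\end{equation*}
Suppose that this maximum is at most $\sqrt R+\eta/2$ and that $1-\eta\le\xi_0\le1-\eta+1/T$. Since $\beta\le1$, the event $\mathcal A$ then holds for large $b$. Therefore
\begin{equation}\label{eq:PA}
\Pb(\mathcal A)\ge M^{-(1-\eta)^2-o(1)}.
\end{equation}
The probability that no template satisfies \eqref{eq:side} is at most $e^{-M\Pb(\mathcal A)}\le e^{-M^\eta}$, which is negligible. Otherwise, the selected template is distributed as $\cc$ conditioned on $\mathcal A$.

By \eqref{eq:z}, an error requires one of the events
\begin{equation*}
\mathcal E_r=\{\rho\xi_r+\sigma\zeta_r\ge\rho\xi_0+\sigma\zeta_0\},\qquad0<|r|<L.
\end{equation*}
It remains to bound
\begin{equation}\label{eq:ratio}
\Pb\Big(\mathcal A\cap\bigcup_r\mathcal E_r\Big)\Big/\Pb(\mathcal A).
\end{equation}

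We use the following estimate. Suppose that $T\boldsymbol\omega$ is a centered Gaussian vector of fixed dimension with covariance $\II+o(1)$. Let $\pp$ be the point of smallest norm in a fixed closed convex set $C$. Since $C$ lies in the half-space $\langle\cdot,\pp\rangle\ge\|\pp\|^2$,
\begin{equation}\label{eq:convex}
\Pb(\boldsymbol\omega\in C)\le M^{-\|\pp\|^2+o(1)}.
\end{equation}
In each application, the constraint $\xi_0\ge1-\eta$ contributes $(1-\eta)^2$ to $\|\pp\|^2$. By \eqref{eq:PA}, this cancels the denominator of \eqref{eq:ratio}.

\emph{Fixed $L$.} On $\mathcal A\cap\mathcal E_r$, we have $\xi_0\ge1-\eta$ and $\sigma(\zeta_r-\zeta_0)\ge\rho(1+\beta-3\eta)$. Apply \eqref{eq:convex} to $\big(\xi_0,(\zeta_r-\zeta_0)/\sqrt{2(1+\beta)}\big)$ and sum over $r$. The exponent of \eqref{eq:ratio} is at least
\begin{equation*}
\frac{\rho^2(1+\beta-3\eta)^2}{2\sigma^2(1+\beta)}.
\end{equation*}
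Since $1+\beta=L/(L-1)$, this tends to the value in \eqref{eq:fixedL} as $\eta\to0$.

\emph{$L\to\infty$ and $R\le R_2$.} Now $\beta=0$, so \eqref{eq:convex} applies to $(\xi_0,\xi_r,\zeta_0,\zeta_r)$. On $\mathcal A\cap\mathcal E_r$,
\begin{equation*}
\xi_0\ge1-\eta,\qquad\xi_r\le\sqrt R+2\eta,\qquad\sigma(\zeta_r-\zeta_0)\ge\rho(1-\eta-\xi_r).
\end{equation*}
There are $M^{R+o(1)}$ values of $r$. The exponent of \eqref{eq:ratio} is thus at least
\begin{equation*}
\min_{\alpha\le\sqrt R+2\eta}\Big\{\alpha^2+\frac{\rho^2(1-\eta-\alpha)_+^2}{2\sigma^2}\Big\}-R,
\end{equation*}
which is continuous in $\eta$. At $\eta=0$, the expression in braces is convex. Its unconstrained minimum is $\rho^2/(2-\rho^2)$, attained at $\alpha=\sqrt{R_1}$. The constrained minimizer is therefore $\min(\sqrt R,\sqrt{R_1})$, which gives the first two branches of \eqref{eq:E}.

\emph{$R_2<R<\rho^2$.} Put $h_r=\rho\xi_r+\sigma\zeta_r$. On $\mathcal A\cap\mathcal E_r$, we have $\sigma\zeta_0\le h_r-\rho(1-\eta)$. Hence the event in the numerator of \eqref{eq:ratio} is covered by the single event
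\begin{equation*}
\{\xi_0\ge1-\eta,\ \ \sigma\zeta_0\le\sqrt R-\rho(1-\eta)\}
\end{equation*}
and the $M^{R+o(1)}$ events
\begin{equation*}
\{\xi_0\ge1-\eta,\ \ h_r\ge\sqrt R,\ \ \sigma\zeta_0\le h_r-\rho(1-\eta)\}.
\end{equation*}
Apply \eqref{eq:convex} to $(\xi_0,\zeta_0,h_r)$. As $\eta\to0$, the resulting bounds on the two exponents tend to
\begin{equation*}
\frac{(\rho-\sqrt R)^2}{\sigma^2}\qquad\text{and}\qquad\min_{h\ge\sqrt R}\Big\{h^2+\frac{(\rho-h)_+^2}{\sigma^2}\Big\}-R.
\end{equation*}
The expression in braces is convex, with unconstrained minimizer $\sqrt{R_2}<\sqrt R$. The constrained minimum is therefore at $h=\sqrt R$, and both values equal $E(R)$.

In all three cases, a diagonal choice of $\eta\to0$ attains the limiting exponent.

Finally, consider quantizing $\AA\yy$ in the cyclic model. For typical signals, $\AA\yy/\sqrt{2m}$ lies in the ball of radius two. This ball has a $\delta$-net with at most $(5/\delta)^{2m}$ points, so a point of the net takes $O(m\log(m/b))$ bits. Rounding to the net changes each $\zz_s$ by at most $\delta$, independently of the templates. In \eqref{eq:z}, absorb this change into $\ww_r$. The Gram matrices change by $O(\delta)=o(1)$, so the argument above still applies.

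\medskip
\emph{Part 2).} Take $\delta=1/\ln L$, so that $\delta t=O(1/u)$. For large $L$, part 1) of Lemma \ref{lem:freq} gives $|\kappa(r)|\le\delta$. By Lemma \ref{lem:typ}, atypical signals have probability $o(1/u)$. Condition on $l$ and on a $\delta$-typical pair.

Let $\ff_1,\ff_2$ be obtained from $\vv_0,\ww_0$ by Gram--Schmidt, and let $\Pi$ be their span. By \eqref{eq:z}, the vector $\zz_l$ lies in $\Pi$, within $O(\delta)$ of $\rho\ff_1+\sigma\ff_2$. For $s\ne l$, the projection of $\zz_s$ onto $\Pi$ has norm $O(\delta)$. Its projection $\qq_s$ onto $\Pi^\perp$ has norm $1+O(\delta)$.

The rule \eqref{eq:peak} uses only the $\ff_1$-coordinates of the templates. The selected template is therefore $V\ff_1+G\ff_2+\cc'$ with $V,G,\cc'$ independent. Here $V$ is the maximum of $M$ independent standard normal variables, $G$ is standard normal, and $\cc'$ is standard Gaussian on $\Pi^\perp$. Put
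\begin{equation*}
Z=\max_{s\ne l}\ \langle\cc',\qq_s\rangle/\|\qq_s\|.
\end{equation*}
This is a maximum of $L-1$ standard normal variables, and it is independent of $(V,G)$.

By \eqref{eq:Q} and the union bound, $|V|$, $|G|$ and $|Z|$ are at most $2t$ except with probability $O(e^{-u^2})$. On that event, the true score is at least $\rho V+\sigma G-O(1/u)$, and every other score is at most $Z+O(1/u)$. Averaging over $G$, and using that $Q$ is decreasing and Lipschitz, bounds the error probability by
\begin{equation*}
\E\,Q\Big(\frac{\rho V-Z}{\sigma}\Big)+O(1/u)\le Q\Big(\frac{\rho t-u}{\sigma}\Big)+O\big(\E(t-V)_++\E(Z-u)_++1/u\big).
\end{equation*}

It remains to bound the two expectations. By \eqref{eq:Q}, $\E(Z-u)_+\le L\int_0^\infty Q(u+h)\,dh\le1/u$. For $0\le h\le t$, \eqref{eq:Q} also gives $MQ(t-h)\ge e^{th/2}$, so
\begin{equation*}
\Pb(V<t-h)\le\exp(-e^{th/2})\le e^{-th/2}.
\end{equation*}
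Together with $\E(-V)_+\le2^{1-M}$, this gives $\E(t-V)_+\le2/t+2^{1-M}=O(1/u)$.
\end{proof}

\section{Proofs: Colored and Non-Gaussian Compressive Shift Retrieval}

\begin{proof}[\bf Proof of Corollary \ref{cor:color}]
From the white observation \eqref{eq:model}, a decoder can form
\begin{equation*}
\rho^{-1}\HH\yy+(\II-\rho^{-2}\HH^2)^{1/2}\ee',
\end{equation*}
where $\ee'$ is new standard Gaussian noise. Given $\xx$ and $l$, this vector has mean $\DD^l\HH\xx$ and covariance $\II-\HH^2$. So any scheme for \eqref{eq:color} can be run in the white model.

Divide the shifts below $L/2$ into residue classes modulo $2W+1$. Each class has $L^{1-o(1)}$ elements. On at least one class, the conditional error probability is at most twice the overall one. Within that class, an estimate at cyclic distance at most $W$ from $l$ determines $l$. The converse in Appendix \ref{app:A} holds for any family of matrices $\Sm_s$, so it bounds the exponent by $E(R)$.

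For the other direction, fix $0<\rho'<\rho$ and an interval in $(0,\frac12)$ on which $\chi\ge\rho'$. Let $m/b\to\infty$ and $m/n\to0$, and draw the frequencies with $k_p/n$ in this interval. If $r$ has cyclic distance more than $W$ from zero, summing a geometric series shows that the mean of $\cos(2\pi kr/n)$ over the interval is $O(1/W)$. As in Lemma \ref{lem:freq}, we can therefore arrange that $\kappa(r)=o(1)$ uniformly over such $r$ with $|r|<L$.

The decoder scales each measured coefficient and adds independent noise, lowering its coherence to exactly $\rho'$. The measurements then have the same distribution as in the white model with correlation $\rho'$. Repeat the proof of part 1) of Theorem \ref{thm:fourier}, restricting the sidelobe conditions and the union bound to these values of $r$. This attains \eqref{eq:E} with $\rho'$ in place of $\rho$. Since \eqref{eq:E} is continuous in $\rho$, we may let $\rho'\to\rho$.
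\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:nongauss}]
Fix $b$, $L$ and a scheme from Theorem \ref{thm:fourier}. Under every shift, it uses only sample pairs from one interval, of some length $B$. Let the sensors apply it to
\begin{equation*}
x_i'=\frac1{\sqrt N}\sum_{p=0}^{N-1}x_{i+pB},\qquad y_i'=\frac1{\sqrt N}\sum_{p=0}^{N-1}y_{i+pB}.
\end{equation*}
This operation commutes with shifts. By the central limit theorem, the aligned pairs on the interval converge jointly, as $N\to\infty$, to independent Gaussian pairs with correlation $\rho$.

For each shift, the error event is a finite Boolean combination of half-spaces. Its boundary has measure zero under the limiting Gaussian distribution, which is nondegenerate. The error probability therefore converges to its value in the Gaussian model.
\end{proof}

\end{document}
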